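# Optimal Jacobian accumulation is NP-hard with independent local derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Automatic differentiation assembles a Jacobian from the local derivatives on the edges of a computational graph. Naumann proved that doing so with the fewest operations is NP-hard, but his proof needs different edges to carry equal derivatives. For independent derivatives, as in a neural network without weight sharing, hardness was known only when the computation must proceed by vertex elimination. We prove hardness for arithmetic programs in general. First, minimizing the number of fused multiply-add and division instructions is NP-hard, with no restriction on subtractions, divisions or constants. Four hidden layers and a skip connection suffice. Second, when additions and multiplications are counted separately, the optimum over all programs that never divide by zero is NP-hard to approximate within some constant factor. This holds for five hidden layers, bounded degree, and any fixed positive price of an addition up to that of a multiplication. Both results follow from determining the first two terms of the optimal cost of a graph with many inputs and outputs. The second term is governed by the factorizations of its path polynomials.

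## 1 Introduction

Machine learning relies on automatic differentiation [5, 13]. For one output, backpropagation computes the gradient within a constant factor of the cost of the function [4]. For many inputs and outputs, the cost depends on how the chain rule is evaluated, and good evaluation schemes are sought by heuristics and by reinforcement learning [11, 17]. Finding the cheapest scheme is called *optimal Jacobian accumulation*.

This problem is usually described as NP-complete, following Naumann [19]. His reduction depends on equalities between the derivatives on different edges. It does not apply to the *structural* problem, in which only the graph is given and the derivatives are independent [6, 20]. This paper proves that the structural problem is hard.

A small example shows where the choices lie. Let a vertex $v$ have in-neighbors $u_1,u_2$ and out-neighbors $w_1,w_2,w_3$, with edge derivatives $p_i$ and $q_j$. Attach $M$ inputs to each $u_i$ and $M$ outputs to each $w_j$. The Jacobian has $6M^2$ entries
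$$a_s\,p_i\,q_j\,b_t ,$$
where $a_s$ and $b_t$ belong to the input and output edges. Each entry takes one multiplication once two suitable factors are available. Ignore work that does not grow with $M$.

- Preparing $a_sp_iq_j$ for each of the six blocks takes $6M$ multiplications.
- Preparing $a_sp_i$ and $q_jb_t$ takes $5M$.
- If division is allowed, preparing $a_s(p_i/p_1)$ and $p_1q_jb_t$ takes $4M$.

We show that, in the cost models defined below, no program does essentially better than the best choice of such factors (Theorems 2.4 and 2.5). We then show that the best choice encodes a maximum induced forest or a maximum independent set (Theorems 2.6 and 2.7).

### 1.1 Related work

**Jacobian accumulation:** The expression of a Jacobian as a sum over paths is due to Bauer [3]. Vertex elimination [12] and its refinements, edge and face elimination [18], are restricted ways to evaluate it. Their cost is commonly measured in fused multiply-adds [20]. The closest result to ours is by Bentert, Crane, Drange, Mizutani and Sullivan [6], who proved that finding the best vertex elimination order is NP-complete for independent derivatives. Crane et al. [11] proved hardness of approximation for the related problem of minimizing the number of edges by vertex eliminations. These arguments do not bound the cost of other programs. Vertex elimination is not always optimal [18], and elimination rules never use cancellation, which already helps for a product of two dense matrices [23].

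**Minimizing arithmetic programs:** Tensor rank [14] and shortest linear programs [7] are NP-hard to compute. Those reductions choose which monomials occur in the target polynomials. We cannot do so freely, since every path contributes and every edge has its own variable. We use the standard dimension bound for multiplications [8] and the counting argument of Kővári, Sós and Turán [16].

**Factorization and hubs:** Sannai [22] used a multigrading to show that the path polynomials of a layered network factor only at layers with a single active node. Lemma 2.1 is a version of that argument for arbitrary acyclic graphs. Hub labelings were introduced for reachability and distance queries by Cohen, Halperin, Kaplan and Zwick [10], and the distance version is NP-hard [2]. We need two different variants and prove their hardness directly. Rescaling derivatives by division is known in automatic differentiation as normalization [13].

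### 1.2 Contribution

A *computational graph* is a finite directed acyclic graph without parallel edges or isolated vertices. Each edge $e$ carries its own variable $x_e$. The *path polynomial* from $u$ to $v$ is
$$\Phi_{uv}=\sum_{\text{paths }\Pi\text{ from }u\text{ to }v}\ \prod_{e\in\Pi}x_e,\qquad \Phi_{uu}=1 .$$
The Jacobian consists of the polynomials $\Phi_{st}$, where $s$ is a source and $t$ is a sink. A graph is *layered* if all sources are in the first layer, all sinks are in the last, and every edge goes from one layer to the next. A *skip edge* goes directly from a source to a sink.

A *program* is a sequence of instructions over the field $\mathbb R(x)$. Its *values* are the real constants, the variables, and the results of its instructions. It computes the Jacobian if every entry is a value. With $f,g,h$ denoting earlier values, we consider two kinds of instruction.

- A *binary* instruction computes $g+h$, $g-h$, $gh$ or $g/h$.
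- A *fused* instruction computes $\lambda gh+\mu f$ or $\lambda g/h+\mu f$, with arbitrary $\lambda,\mu\in\mathbb R$. Every binary instruction is a special case.

Divisors must be nonzero rational functions. Our first result needs no further assumption.

**Theorem 1.1.** *Given a computational graph and an integer $r$, it is NP-hard to decide whether its Jacobian can be computed with at most $r$ fused instructions. This holds for layered graphs with four hidden layers, augmented by skip edges.*

Call a program *regular* if it does not divide by zero when run at $x=0$. This includes all division-free programs, and more generally all programs that can be run for every value of the local derivatives. Call it *subtraction-free* if it uses neither subtractions nor negative constants.

**Theorem 1.2.** *For each of the following minima there is $\varepsilon>0$ such that approximating it within a factor $1+\varepsilon$ is NP-hard.*

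1. *The cost of a regular binary program for the Jacobian, where $\times,\div$ cost $1$ and $+,-$ cost a fixed $c\in(0,1]$.*
2. *The same cost over regular subtraction-free binary programs, for a fixed $c\in[0,1]$.*
3. *The length of a regular fused program for the Jacobian.*

*This holds for layered graphs with five hidden layers and bounded degree, augmented by skip edges in case 3. It remains true if division is forbidden.*

In particular, structural accumulation with the fewest additions and multiplications is NP-hard. The Jacobian of a layered graph is a product of sparse matrices, so cases 1 and 2 also apply to multiplying six sparse matrices with independent entries.

## 2 Mathematical results

### 2.1 Path polynomials and bottlenecks

Let $\mathbf e_v$ be the unit vector of a vertex $v$. Give the variable of an edge $u\to v$ the *degree* $\mathbf e_v-\mathbf e_u$, and extend this additively to monomials. A polynomial is *homogeneous* if all its monomials have the same degree. For example, a nonzero $\Phi_{st}$ is homogeneous of degree $\mathbf e_t-\mathbf e_s$.

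A pair $(s,t)$ is *connected* if $\Phi_{st}\ne0$. A *bottleneck* of such a pair is a vertex that lies on every path from $s$ to $t$. The endpoints count as bottlenecks.

**Lemma 2.1.** *Let $(s,t)$ be connected. If $v$ is a bottleneck, then $\Phi_{st}=\Phi_{sv}\Phi_{vt}$. If a homogeneous polynomial $F$ divides $\Phi_{st}$, then every vertex at which $\deg F$ is nonzero is a bottleneck.*

### 2.2 Cores and labelings

Fix a computational graph $D$, called the *core*. Its sources and sinks are its *terminals*. Let $P$ be the number of its connected source–sink pairs.

**Definition 2.2.** The graph $D_M$ is obtained by attaching $M$ new sources to each source of $D$ and $M$ new sinks to each sink of $D$, each by a single edge. The new vertices and their variables $a_s,b_t$ are called *outer*. The graph $D_M^+$ has in addition a skip edge, with variable $d_{st}$, for every connected source–sink pair $(s,t)$ of $D_M$.

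Both graphs have $PM^2$ nonzero Jacobian entries. If $s$ is attached to $u$ and $t$ to $w$, the entry is
$$a_s\Phi_{uw}b_t\ \text{ in }D_M,\qquad a_s\Phi_{uw}b_t+d_{st}\ \text{ in }D_M^+ .$$

**Definition 2.3.** A *labeling* gives each terminal $z$ a finite set $\mathcal L(z)$ that contains a *trivial label*. It must *serve* every connected source–sink pair $(u,w)$. Its cost is $\sum_z(|\mathcal L(z)|-1)$. There are two kinds.

- In a *hub labeling*, the labels are vertices of $D$, and the trivial label of $z$ is $z$. The pair $(u,w)$ is served if $\mathcal L(u)\cap\mathcal L(w)$ contains one of its bottlenecks.
- In a *factor labeling*, the labels are nonzero rational functions of the core variables, taken up to constant factors, and the trivial label is $1$. The pair $(u,w)$ is served if $\Phi_{uw}=fg$ for some $f\in\mathcal L(u)$ and $g\in\mathcal L(w)$.

The minimum costs are denoted by $\operatorname{hub}(D)$ and $\operatorname{fac}(D)$.

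A single pair $(u,w)$ can always be served by adding one *dedicated label* to $\mathcal L(u)$, namely $w$ or $\Phi_{uw}$. Hence both minima are at most $P$.

### 2.3 Lower bounds for programs

**Theorem 2.4 (Arbitrary programs).** *There is an absolute constant $C$ with the following property. If $D$ has $n$ vertices and edges in total, every fused program for the Jacobian of $D_M^+$ has length at least*
$$PM^2+\operatorname{fac}(D)\,M-Cn^5M^{5/6}.$$

**Theorem 2.5 (Regular programs).**

1. *Suppose that a regular binary program computes the Jacobian of $D_M$ with $N_\times$ multiplications and divisions and $N_+$ additions and subtractions. Then*
$$N_\times+N_+/M\ \ge\ PM^2+\operatorname{hub}(D)\,M .$$
*If the program is subtraction-free, the term $N_+/M$ can be omitted.*
2. *Every regular fused program for the Jacobian of $D_M^+$ has length at least $PM^2+\operatorname{hub}(D)(M-3)$.*

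Section 2.5 shows that the coefficients of $M^2$ and $M$ are attained for every core.

### 2.4 Cores that encode graphs

We need a way to stop unwanted pairs from sharing factors. Given a layered core, declare some of its connected source–sink pairs *kept*. For every other connected source–sink pair $(u,w)$, add a *bypass*: a path from $u$ to $w$ through new vertices, one in each intermediate layer.

This changes neither the set of connected source–sink pairs nor the paths of the kept pairs. A bypassed pair has no bottleneck except its endpoints. Its polynomial contains a variable that occurs in the polynomial of no other source–sink pair.

**The core $D^{\mathrm{for}}(H)$.** Let $H$ be a simple bipartite graph of minimum degree at least two, with edges directed from left to right. For each edge $e=xy$, add a source $u_e$ and a sink $w_e$, and name the variables by
$$u_e\xrightarrow{\ p_e\ }x\xrightarrow{\ m_e\ }y\xrightarrow{\ q_e\ }w_e .$$
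Order the edges of $H$ cyclically at each vertex. Let $\sigma e$ be the successor of $e$ at its left end, and $\tau e$ its successor at its right end. Keep the pairs
$$A_e=(u_e,w_e),\qquad L_e=(u_{\sigma e},w_e),\qquad R_e=(u_e,w_{\tau e}),$$
and bypass the others. The kept pairs are all distinct, and the core has four layers.

**Theorem 2.6.** *Let $\operatorname{forest}(H)$ be the largest number of vertices of an induced forest in $H$. Then*
$$\operatorname{fac}(D^{\mathrm{for}}(H))=P-\operatorname{forest}(H).$$
*The labels of some optimal labeling can be computed with a number of instructions polynomial in the size of $H$.*

**The core $D^{\mathrm{ind}}(H)$.** Let $H$ be a simple triangle-free graph with all degrees in $\{2,3\}$ and a proper coloring $\chi:V(H)\to\{1,2,3\}$. Put each vertex $x$ in layer $\chi(x)$. For each vertex $x$ and edge $e$, put sources $u_x,u_e$ in layer $0$ and sinks $w_x,w_e$ in layer $4$. Add the links
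$$u_x\to x\to w_x,\qquad u_e\to x\to y\to w_e\quad(e=xy,\ \chi(x)<\chi(y)).$$
A link that crosses a layer is subdivided there by a new vertex.

Let $\Theta_x$ consist of the pairs $(u_x,w_e)$, $(u_e,w_e)$ and $(u_e,w_x)$ for all edges $e$ at $x$. If $x$ has degree two, include $(u_x,w_x)$ as well. Keep the pairs in $\bigcup_x\Theta_x$, and bypass the others. This core has five layers.

**Theorem 2.7.** *Let $\alpha(H)$ be the independence number of $H$. Then*
$$\operatorname{hub}(D^{\mathrm{ind}}(H))=P-\alpha(H).$$

### 2.5 An algorithm to accumulate the Jacobian

A factor labeling gives a program in three steps.

1. Compute each label once.
2. Multiply each nontrivial label of each terminal by the $M$ outer variables at that terminal.
3. Compute each entry as a product of two prepared factors. In $D_M^+$, the same fused instruction adds $d_{st}$.

For an optimal labeling, the length is
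$$PM^2+\operatorname{fac}(D)\,M+(\text{cost of step 1}),\tag{1}$$
and step 1 does not depend on $M$.

For a hub labeling, use the factors $\Phi_{uv}$ and $\Phi_{vw}$ of Lemma 2.1. Let $\kappa$ be the number of pairs $(z,e)$ in which $z$ is a terminal and $e$ lies on a path of $D$ from or to $z$. Note that $P\le\kappa$. Forward accumulation from each source and reverse accumulation from each sink perform step 1 with at most $\kappa$ multiplications and $\kappa$ additions. Thus the cost in each case of Theorem 1.2 is at most
$$PM^2+\operatorname{hub}(D)\,M+2\kappa,\tag{2}$$
with no subtraction or division.

## 3 Sketch of proofs

This section explains the arguments. Full proofs are in the appendix.

### 3.1 Theorems 2.4 and 2.5

An efficient program has $PM^2$ instructions that produce entries and only $O(M)$ others. This forces almost every product $a_s\Phi_{uw}b_t$ to be formed directly from two shared values. In the binary model, few additions are available. In the fused model, the addition in almost every instruction is needed for the private variable $d_{st}$.

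For a regular program, the lowest-order parts of the two values are homogeneous factors, and Lemma 2.1 turns them into a common hub. With arbitrary division, a counting argument shows that the values fall into large, nearly disjoint families, each consisting of outer variables times a common factor. In both cases, choosing one outer vertex at random for each terminal gives a labeling of the core.

### 3.2 Theorems 2.6 and 2.7

In $D^{\mathrm{for}}(H)$, each vertex of $H$ gives one multiplicative relation among the path polynomials, and this relation can save one label. Adjacent vertices must then use scalings that differ by the variable on their edge. These requirements can be met along a forest, but not around a cycle.

In $D^{\mathrm{ind}}(H)$, the set $\Theta_x$ has one more pair than it has terminals. The hub $x$ therefore saves one label if it serves all of $\Theta_x$, and it saves nothing otherwise. Adjacent vertices compete for a common pair.

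## 4 Conclusion

The graph alone makes optimal Jacobian accumulation hard. Neither equalities between local derivatives nor a restriction to elimination rules is needed.

Two variants are not covered. One counts binary instructions and also allows divisors that vanish at $x=0$. The other allows subtractions and makes additions and subtractions entirely free. Our hardness factor is close to one, and the best achievable approximation ratio remains open.

## Appendix

We write $f\doteq g$ if $f$ is a nonzero constant multiple of $g$. An *outer pair* is a connected source–sink pair $(s,t)$ of $D_M$. Its terminals are denoted by $u,w$, and we put $Q_{st}=a_s\Phi_{uw}b_t$.

### A.1 Proof of Lemma 2.1

In an acyclic graph, the paths from $s$ to $t$ through $v$ are exactly the concatenations of a path from $s$ to $v$ with a path from $v$ to $t$. This proves the first statement.

If $\deg F$ is nonzero at $v$, every monomial of $F$ contains an edge incident to $v$. The same is then true of every monomial of its multiple $\Phi_{st}$. Hence every path from $s$ to $t$ visits $v$. ∎

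### A.2 Two auxiliary lemmas

**Lemma A.1 (Sampling).** *Give each outer vertex a set of labels that contains the trivial label of its terminal. Suppose there are $S$ nontrivial labels in total, and these sets serve all but $B$ outer pairs. Then $D$ has a labeling of the same kind with cost at most $S/M+B/M^2$.*

*Proof.* For each terminal, choose one of its $M$ outer vertices independently and uniformly, and take its label set. The expected cost is $S/M$. The expected number of unserved pairs is at most $B/M^2$. Give each unserved pair a dedicated label. ∎

Now consider a fused program for $D_M^+$ of length $PM^2+K$. For each outer pair, designate one instruction that computes its entry $Q_{st}+d_{st}$. Call the other $K\ge0$ instructions *auxiliary*.

**Lemma A.2 (Private variables).** *For all but at most $3K$ outer pairs, there are values $g,h$ with $Q_{st}\doteq gh$ or $Q_{st}\doteq g/h$. In the second case, $h$ is used as a divisor by the program.*

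*Proof.* Discard $(s,t)$ if an auxiliary instruction reads $d_{st}$ or the result of the instruction designated for $(s,t)$. Each instruction has three operands, so at most $3K$ pairs are discarded.

Fix a remaining pair and write $d=d_{st}$. The other designated results do not depend on $d$. By induction along the program, no auxiliary result depends on $d$ either. Thus each operand of the designated instruction
$$Q_{st}+d=\lambda gh^{\pm1}+\mu f$$
is either $d$ or independent of $d$.

Each summand on the right is therefore an integer power of $d$ times a function independent of $d$. Comparing powers shows that one summand is $d$ and the other is $Q_{st}$. If $Q_{st}=\mu f$, use the values $f$ and $1$. ∎

### A.3 Proof of Theorem 2.4

Let the length be $PM^2+K$. Since $\operatorname{fac}(D)\le P\le n^2$, we may assume $K\le n^2M$. We may also assume $M\ge(24n^2)^3$, because otherwise $n^2M\le5n^3M^{5/6}$ and the claim follows from $K\ge0$. Put
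$$N=4n^2M,\qquad T=M^{2/3},\qquad\text{so that }T^2\ge6N .$$

**Step 1: passing to a free abelian group.** Let $\mathbb G$ be the free abelian group whose basis consists of the outer variables and the irreducible polynomials in the core variables, up to constants. For a nonzero rational function $g$, let $\pi(g)\in\mathbb G$ record the multiplicities of these factors in $g$. All other irreducible factors are ignored. We write $\mathbb G$ additively and identify each outer variable with its basis element.

The map $\pi$ is a homomorphism. It sends nonzero constants and skip variables to zero. It also sends every entry $Q_{st}+d_{st}$ to zero, since that polynomial is monic and linear in $d_{st}$, hence irreducible.

Let $\mathcal A$ consist of the elements $\pm\pi(g)$ for all nonzero values $g$, and let $\bar{\mathcal A}$ be $\mathcal A$ modulo sign. If $D$ has $k$ terminals, then
$$|\bar{\mathcal A}|\le K+kM+n+1\le N.\tag{3}$$

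A *splitting* of an outer pair $(s,t)$ is a pair $(\gamma,\gamma')\in\mathbb G^2$ such that
$$\gamma+\gamma'=\pi(\Phi_{uw}),\qquad a_s+\gamma\in\mathcal A,\qquad b_t+\gamma'\in\mathcal A .$$
If $\pi(Q_{st})=\xi+\eta$ with $\xi,\eta\in\mathcal A$, then both $(\xi-a_s,\eta-b_t)$ and $(\eta-a_s,\xi-b_t)$ are splittings. By Lemma A.2, all but at most $3K$ outer pairs have a splitting.

**Step 2: popular factors.** For a terminal $z$ and $\gamma\in\mathbb G$, let $Y(z,\gamma)\subset\bar{\mathcal A}$ consist of the classes of those elements $o+\gamma$ that lie in $\mathcal A$, where $o$ ranges over the outer variables at $z$. Different variables $o,o'$ give different classes, because $o+o'=-2\gamma$ is impossible for distinct basis elements.

Two such sets with $(z,\gamma)\ne(z',\gamma')$ share at most three elements. Indeed, $o+\gamma=o'+\gamma'$ forces $o\ne o'$, and then the difference $o-o'$ determines $o$. The equation $o+\gamma=-(o'+\gamma')$ determines $o+o'$, which leaves at most two choices of $o$.

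Call $(z,\gamma)$ *popular* if $|Y(z,\gamma)|\ge T$. There are fewer than $2N/T$ popular pairs. Otherwise take $q=\lceil2N/T\rceil$ of them. Since $q-1<2N/T\le T/3$, the union of their sets has size at least
$$qT-\tfrac32q(q-1)>qT/2\ge N,$$
contrary to (3). Applying the same union estimate to all popular pairs gives
$$\sum_{(z,\gamma)\text{ popular}}|Y(z,\gamma)|\le|\bar{\mathcal A}|+6N^2/T^2\le2N.\tag{4}$$

Give the outer vertex with variable $o$ at $z$ all labels $\gamma$ such that $(z,\gamma)$ is popular and $o+\gamma\in\mathcal A$. Each $(z,0)$ is popular and contributes exactly $M$ to (4). Hence, by (3) and (4), the total number of nonzero labels satisfies
$$S\le K+n+1+96n^4M^{2/3}.\tag{5}$$

**Step 3: most pairs have a popular splitting.** Fix a connected source–sink pair $(u,w)$ of $D$. Call $(u,\gamma)$ and $(w,\gamma')$ the *sides* of a splitting. We count the outer pairs over $(u,w)$ that have a splitting, but none with two popular sides.

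First count those that have a splitting with exactly one popular side. A popular side $(z,\gamma)$ determines the other side. If that side is unpopular, the splitting applies to at most $T|Y(z,\gamma)|$ outer pairs. By (4), there are at most $2NT$ such pairs in total.

Next consider those for which no splitting has a popular side. For each, choose $\xi,\eta\in\mathcal A$ with $\pi(Q_{st})=\xi+\eta$. Regard $(\xi,\eta)$ as an edge of a bipartite graph on two copies of $\mathcal A$. Different outer pairs give different edges.

We claim that any two left vertices $\xi\ne\xi'$ have fewer than $T$ common neighbors. Suppose otherwise. Each common neighbor $\eta$ gives outer pairs $(s,t)$ and $(s',t')$ with
$$\xi-\xi'=(a_s-a_{s'})+(b_t-b_{t'}).$$
The two brackets are determined by $\xi-\xi'$, and at least one is nonzero.

If the first is nonzero, then $s$ is the same for all common neighbors. So is
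$$\gamma'=\eta-b_t=a_s+\pi(\Phi_{uw})-\xi .$$
Different neighbors $\eta$ then give different sinks $t$, so $(w,\gamma')$ is popular. It is a side of a splitting of $(s,t)$, a contradiction. If the second bracket is nonzero, then $t$ is fixed, and the same argument makes $(u,\eta-a_s)$ popular. This proves the claim.

Each side of the bipartite graph has at most $2N$ vertices. The right degrees $\delta_\eta$ thus satisfy $\sum_\eta\delta_\eta(\delta_\eta-1)\le T(2N)^2$. By Cauchy–Schwarz, the graph has at most $2N+\sqrt T\,(2N)^{3/2}$ edges.

Summing over $(u,w)$, the number of outer pairs without a splitting that has two popular sides is
$$B\le3K+P\bigl(2NT+2N+\sqrt T\,(2N)^{3/2}\bigr)=O(n^5M^{11/6}).\tag{6}$$

**Step 4: sampling.** Delete the outer coordinates of every label. What remains is a rational function of the core variables, up to a constant, and the label $0$ becomes $1$. The number of nontrivial labels does not increase. Every outer pair with a splitting that has two popular sides is served. Lemma A.1, (5) and (6) give
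$$\operatorname{fac}(D)\,M\le S+B/M\le K+O(n^5M^{5/6}),$$
with an absolute constant. ∎

### A.4 Proof of Theorem 2.5

**Initial forms.** Choose real numbers $\theta(v)$ that increase along edges and are linearly independent over $\mathbb Q$. Give the variable of $u\to v$ the positive weight $\theta(v)-\theta(u)$. Two monomials then have the same weight exactly when they have the same degree.

Every value of a regular program is a power series at the origin. For $g\ne0$, let $\operatorname{in}(g)$ be the sum of its terms of least weight. This is a homogeneous polynomial, and we put $\deg g=\deg\operatorname{in}(g)$. We have
$$\operatorname{in}(gh)=\operatorname{in}(g)\operatorname{in}(h),\qquad \operatorname{in}(g/h)=\operatorname{in}(g)/h(0)\quad\text{if }h(0)\ne0.$$

Say that $g$ has *type* $a_s$, $b_t$ or $a_sb_t$ if $\operatorname{in}(g)$ is that monomial times a polynomial in the core variables.

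If $g$ has type $a_s$ or $b_t$, then $\deg g$ has exactly one nonzero outer coordinate. Its coordinates sum to zero, so it also has a nonzero core coordinate. Let $v(g)$ be the core vertex with the smallest $\theta$ at which $\deg g$ is nonzero. Define
$$\mathcal L(s)=\{v(g):g\text{ is a value of type }a_s\},\qquad \mathcal L(t)=\{v(h):h\text{ is a value of type }b_t\}.$$
The variables $a_s$ and $b_t$ supply the trivial labels. Let $S$ be the total number of nontrivial labels.

We will use the following observation.

> (∗) If values $g,h$ of types $a_s,b_t$ satisfy $\operatorname{in}(g)\operatorname{in}(h)\doteq Q_{st}$, then $(s,t)$ is served.

Indeed, $\deg g+\deg h=\mathbf e_t-\mathbf e_s$ vanishes on the core, so $v(g)=v(h)$. By Lemma 2.1, applied in $D_M$, this vertex is a bottleneck of $(s,t)$, and hence of $(u,w)$.

**Part 1.** Call $(s,t)$ *wasteful* if some value of type $a_sb_t$ has an initial form that is not proportional to $Q_{st}$. Let $X$ be the number of wasteful pairs. Select the following values:

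- the $PM^2$ entries;
- one witness for each wasteful pair;
- one value that supplies each nontrivial label of each outer vertex.

List them together with $1$ and the variables. The initial forms in this list have distinct degrees, except that a witness may have the degree of its own entry, to which it is not proportional. These initial forms are therefore linearly independent. So are the listed values, since the part of least weight in a linear relation would be a relation among initial forms.

All values lie in the linear span of $1$, the variables, and the $N_\times$ products and quotients. Hence
$$N_\times\ge PM^2+X+S.\tag{7}$$

Now take a pair $(s,t)$ that is not wasteful, and consider the first instruction whose result has type $a_sb_t$. It is not a division, since a quotient has the type of its numerator. Suppose it is a multiplication. Neither operand has type $a_sb_t$, so unique factorization shows that their types are $a_s$ and $b_t$. Then (∗) applies.

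Thus an unserved pair is either wasteful or has an addition or subtraction as this first instruction. Different pairs have different first instructions, so at most $X+N_+$ pairs are unserved. Lemma A.1 and (7) give
$$\operatorname{hub}(D)\,M\le S+(X+N_+)/M\le N_\times-PM^2+N_+/M .$$

In a subtraction-free program, all initial forms have nonnegative coefficients, by induction. A nonzero sum then has the degree of one of its operands. In $D_M$ the degree determines the type, because each outer vertex has just one edge. So the first value of type $a_sb_t$ is never a sum, and $N_+$ can be omitted.

**Part 2.** Let the length be $PM^2+K$. Let $X$ now count the outer pairs for which some value has type $a_sb_t$.

An entry $Q_{st}+d_{st}$ is its own initial form and has none of our types. No variable has type $a_sb_t$ or supplies a nontrivial label. The values counted by $X$ and $S$ therefore come from distinct auxiliary instructions, so $X+S\le K$.

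Take a pair that is not counted by $X$ and is not an exception in Lemma A.2. We cannot have $Q_{st}\doteq g/h$ with $h(0)\ne0$, since $g$ would have type $a_sb_t$. Hence $Q_{st}\doteq gh$, where the two factors have types $a_s$ and $b_t$, and (∗) applies. Lemma A.1 gives
$$\operatorname{hub}(D)\le\frac SM+\frac{X+3K}{M^2}\le\frac{K(M+3)}{M^2}.$$
Since $M^2/(M+3)\ge M-3$, the claim follows. ∎

### A.5 Proof of Theorem 2.6

The path polynomials of $A_e$, $L_e$ and $R_e$ are, respectively,
$$p_em_eq_e,\qquad p_{\sigma e}m_eq_e,\qquad p_em_eq_{\tau e}.\tag{8}$$

**Upper bound.** Let $I$ induce a forest with $j$ edges and $\ell$ components, so that $|I|=j+\ell$. Let $k$ be the number of edges of $H$ with at least one end in $I$.

Choose Laurent monomials $\psi(x)$ for $x\in I$ such that $\psi(y)=\psi(x)m_e$ on every edge $e=xy$ of the forest. For an edge $e=xy$ that meets $I$, give $u_e$ and $w_e$ the labels
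$$\bigl(p_e/\psi(x),\ \psi(x)m_eq_e\bigr)\ \text{ if }x\in I,\qquad \bigl(p_em_e/\psi(y),\ \psi(y)q_e\bigr)\ \text{ if }y\in I.$$
The two rules agree when both apply.

By (8), these labels serve $A_e$ when $e$ meets $I$, serve $L_e$ when its left end is in $I$, and serve $R_e$ when its right end is in $I$. This gives $k+(k+j)$ served pairs.

On each component of the forest, multiply $\psi$ by a common Laurent monomial so that one of its labels becomes $1$. Different components use different terminals, so at most $2k-\ell$ nontrivial labels remain. Give every other pair a dedicated label. The cost is at most
$$(2k-\ell)+P-(2k+j)=P-|I|.$$
Each label is a Laurent monomial with $O(|V(H)|)$ factors, or a sum of two cubic monomials. All labels can therefore be computed with polynomially many instructions.

**Lower bound.** Take any factor labeling, and choose two labels that serve each connected pair. Form a bipartite graph $\Gamma$ with one vertex $(z,f)$ for each label $f$ used at a terminal $z$. Each of the $P$ pairs gives an edge between its two chosen labels.

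*Step 1: the saving is at most the dimension of a cycle space.* Each component of $\Gamma$ has at most one vertex with trivial label. Otherwise, take a path between two such vertices. They belong to different terminals $z,z'$. The alternating product of the path polynomials along this path is constant. Its degree is $\pm\mathbf e_z\pm\mathbf e_{z'}\ne0$, a contradiction.

Let $Z$ be the space of rational edge weightings of $\Gamma$ that sum to zero at each vertex. Since $\Gamma$ is bipartite,
$$\dim Z=P-|V(\Gamma)|+\#\text{components}(\Gamma).$$
The labeling therefore costs at least $P-\dim Z$. It remains to prove $\dim Z\le\operatorname{forest}(H)$.

*Step 2: the possible relations.* For an integer weighting $\zeta\in Z$, the product $\prod\Phi_{uw}^{\zeta(u,w)}$ is constant. The private variables of the bypasses force $\zeta=0$ on bypassed pairs. By (8), the exponents of $m_e$, $p_e$ and $q_e$ give
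$$\begin{aligned}
\zeta(A_e)+\zeta(L_e)+\zeta(R_e)&=0,\\
\zeta(A_e)+\zeta(L_{\sigma^{-1}e})+\zeta(R_e)&=0,\\
\zeta(A_e)+\zeta(L_e)+\zeta(R_{\tau^{-1}e})&=0.
\end{aligned}$$
Consequently each $\zeta\in Z$ is described by numbers $t_x$, one for each vertex of $H$, with
$$\zeta(L_e)=t_x,\qquad \zeta(R_e)=t_y,\qquad \zeta(A_e)=-t_x-t_y\qquad(e=xy).\tag{9}$$

*Step 3: the support of $Z$.* Let $F$ be the set of pairs on which some element of $Z$ is nonzero. A vertex of $\Gamma$ that meets $F$ meets at least two of its edges. Each terminal lies in only three kept pairs, so at most one vertex of $\Gamma$ over it meets $F$. We may therefore regard $F$ as a graph on the terminals. Every cycle of this graph, with alternating weights $\pm1$, belongs to $Z$.

Let $I$ be the set of vertices $x$ for which $t_x$ is not identically zero on $Z$. By (9), for $e=xy$:

- $L_e\in F$ exactly when $x\in I$, and $R_e\in F$ exactly when $y\in I$;
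- $A_e\in F$ if exactly one end of $e$ is in $I$, and $A_e\notin F$ if neither is.

Obtain $F_0$ from $F$ by removing the pairs $A_e$ for which both ends of $e$ are in $I$. The kept pairs at $u_e$ are $A_e,L_{\sigma^{-1}e},R_e$, and those at $w_e$ are $A_e,L_e,R_{\tau^{-1}e}$. Thus every terminal has degree zero or two in $F_0$, and $F_0$ is a disjoint union of cycles.

*Step 4: bridges.* Suppose that $e=xy$ lies in the induced subgraph $H[I]$ and that $A_e\in F$. We show that $e$ is a bridge of $H[I]$.

The cycle of $F_0$ through $u_e$ contains $L_{\sigma^{-1}e}$. Its weighting therefore has $t_x\ne0$. By (9), the cycle also contains $L_e$, so it passes through $w_e$.

An arc of this cycle from $u_e$ to $w_e$, together with $A_e$, is a cycle of $F$. Its weighting satisfies $t_x+t_y\ne0$, and it satisfies $t_{x'}+t_{y'}=0$ on every other edge $x'y'$ of $H[I]$. A path from $x$ to $y$ in $H[I]-e$ would have odd length and would force $t_y=-t_x$. Hence no such path exists.

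It follows that $t_x=-t_y$ throughout $Z$ on every edge of $H[I]$ that is not a bridge. Delete the bridges of $H[I]$, and choose one vertex from each remaining component. The values $t_x$ at the chosen vertices determine an element of $Z$. Every edge between chosen vertices is a bridge of $H[I]$, so they induce a forest. Therefore $\dim Z\le\operatorname{forest}(H)$. ∎

### A.6 Proof of Theorem 2.7

Regard a set of pairs as a graph on the terminals that occur in it. Then $\Theta_x$ consists of three internally disjoint paths between $u_x$ and $w_x$. It has one more edge than vertices. For $x\ne y$, the sets $\Theta_x$ and $\Theta_y$ have a common pair exactly when $e=xy$ is an edge of $H$, and that pair is $(u_e,w_e)$.

For an edge $xy$ with $\chi(x)<\chi(y)$, the link $x\to y$ is the only path from $x$ to $y$ in the core. Any other path would pass through exactly one further vertex of $H$, of intermediate color, and would give a triangle. So every kept pair has a unique path.

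Let $\Gamma_x$ be the set of source–sink pairs that have $x$ as a bottleneck. Inspecting these unique paths shows that $\Gamma_x$ consists of $\Theta_x$ and one more pair for each edge $e=xy$:
$$(u_e,w_y)\ \text{ if }\chi(x)<\chi(y),\qquad (u_y,w_e)\ \text{ if }\chi(y)<\chi(x).$$
These additional pairs are pendant edges with distinct new leaves. Hence the cycle space of $\Gamma_x$ has dimension two, and its support is $\Theta_x$. For every $F\subset\Gamma_x$ it follows that
$$|F|-|V(F)|\le1,\quad\text{with equality only if }F\supset\Theta_x.\tag{10}$$

**Upper bound.** Let $I$ be an independent set. For each $x\in I$, give the label $x$ to every terminal of $\Theta_x$. This serves the pairwise disjoint sets $\Theta_x$, each with one label fewer than it has pairs. Give the remaining pairs dedicated labels. The cost is at most $P-|I|$.

**Lower bound.** Take any hub labeling. Replace each label that is an interior vertex of a link or bypass by the first vertex of that link or bypass. Every source–sink path through the old vertex passes through the new one. So all pairs remain served, and the cost does not increase.

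Assign each connected pair to one hub that serves it. This hub is an endpoint of the pair or a vertex of $H$. A pair $(u,w)$ assigned to an endpoint uses the label $w\in\mathcal L(u)$ or $u\in\mathcal L(w)$, which serves no other pair.

Let $F_x\subset\Gamma_x$ be the set of pairs assigned to $x$. They require $|V(F_x)|$ occurrences of the label $x$. By (10), the cost is at least
$$P-\sum_x\bigl(|F_x|-|V(F_x)|\bigr)\ \ge\ P-\bigl|\{x:F_x\supset\Theta_x\}\bigr|.$$
The sets $F_x$ are disjoint, so the vertices counted on the right form an independent set. ∎

### A.7 Proof of Theorem 1.1

We reduce from the NP-complete problem of deciding whether a graph $H_0$ has a vertex cover of size at most $k$ [15]. Delete isolated vertices. Form $H$ by replacing each edge with two paths of length two. This graph is simple and bipartite, and its minimum degree is at least two.

As in the standard reduction to feedback vertex set, the least number of vertices meeting all cycles of $H$ is the vertex cover number of $H_0$. Indeed, deleting a vertex cover leaves a union of stars. Conversely, a set that meets all cycles meets the four-cycle of each original edge. Replacing each new vertex in this set by one of its neighbors gives a vertex cover.

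Put $D=D^{\mathrm{for}}(H)$ and $k'=P-|V(H)|+k$. By Theorem 2.6, $H_0$ has a cover of size at most $k$ exactly when $\operatorname{fac}(D)\le k'$.

Let $n$ be the number of vertices and edges of $D$. Choose an even $M$, polynomial in $n$, such that $M>(2Cn^5)^6$ and $M/2$ exceeds the polynomial instruction bound of Theorem 2.6. Output $D_M^+$ and
$$r=PM^2+k'M+M/2 .$$

If $\operatorname{fac}(D)\le k'$, then (1) gives a program of length at most $r$. If $\operatorname{fac}(D)\ge k'+1$, then Theorem 2.4 shows that every program is longer than $r$. The reduction takes polynomial time, and the four layers of $D$ are the hidden layers of $D_M^+$. ∎

### A.8 Proof of Theorem 1.2

We use the following known result [1, 9]: there is $\delta>0$ such that it is NP-hard to estimate the independence number of a cubic graph with $n$ vertices within additive error $\delta n$.

Given such a graph $H_0$, subdivide each edge twice to obtain $H$. Each double subdivision increases the independence number by exactly one [21], so
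$$\alpha(H)=\alpha(H_0)+3n/2 .$$
Give the original vertices color $1$, and give the two new vertices on each edge colors $2$ and $3$. Then $H$ meets the assumptions of Theorem 2.7. Put $D=D^{\mathrm{ind}}(H)$.

Before the bypasses are added, this core has bounded degree and five layers. Each terminal is therefore connected to a bounded number of others, and the degree remains bounded after adding the bypasses. Thus $P\le\kappa\le C_0n$ for an absolute constant $C_0$.

Fix an integer $M\ge6C_0/\delta$. In case 1, also require $M\ge1/c$. Let $\mathrm{OPT}$ be the minimum in question, for $D_M$ in cases 1 and 2 and for $D_M^+$ in case 3. Since $M$ is constant, these graphs have bounded degree.

Theorems 2.5 and 2.7 and the upper bound (2) give
$$\bigl|\mathrm{OPT}-PM^2-(P-\alpha(H))M\bigr|\le3C_0n,\qquad \mathrm{OPT}\le5C_0nM^2 .$$
These inequalities also hold when division is forbidden, because the program in (2) uses none.

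Put $\varepsilon=\delta/(10C_0M)$. If $|E-\mathrm{OPT}|\le\varepsilon\,\mathrm{OPT}$, then the number
$$PM+P-E/M-3n/2$$
differs from $\alpha(H_0)$ by at most
$$3C_0n/M+5\varepsilon C_0nM\le\delta n .$$
Approximating $\mathrm{OPT}$ within a factor $1+\varepsilon$ is therefore NP-hard. ∎
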